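# HOW MUCH OF A QUANTILIZER'S GUARANTEE SURVIVES BEHAVIORAL CLONING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantilizer samples from the top $q$-fraction of some demonstrations, and so turns an expected implicit loss of $k$ into at most $k/q$. In multi-step tasks it is implemented by fitting a policy to the top episodes, and that policy can stitch pieces of different episodes together. This paper determines what guarantee remains when the fit is exact, the environment is deterministic, and both demonstrator and learner are memoryless. For implicit losses in $[0,1]$, the worst case over all environments and horizons is $\exp(-\Theta(\log^{1/3}(1/k)))$. This is worse than every power of $k$, but far better than the $O(1/\log(1/k))$ bound given by relative entropy. If the rejected episodes are kept with a small weight $\eta$, a power law returns, and its best exponent is $\Theta(1/\log^2(1/\eta))$.

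## 1 INTRODUCTION

Quantilization (Taylor, 2016) limits specification-gaming by keeping rare behavior rare. Whatever the demonstrator does with probability $\epsilon$, a $q$-quantilizer does with probability at most $\epsilon/q$. Carey (2019) analyzes this guarantee in the Robust Reward Problem, and then builds quantilizers for three control tasks by behavioral cloning of the best episodes. He observes that the trained agent only approximates the distribution to which the guarantee applies.

Part of this gap remains even with unlimited data and perfect optimization. Membership of the top quantile is a property of a whole episode, whereas the trained policy sees only the current state. It can therefore take a maneuver that the top episodes perform once, and perform it many times.

This paper asks how much such stitching can cost. There are three main findings:

- If implicit losses are unbounded, the cloned quantilizer has no guarantee that holds across environments.
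- If they are bounded, it has a guarantee that does not depend on the horizon or the number of states. The correct rate involves the cube root of $\log(1/k)$.
- Down-weighting the rejected episodes, instead of deleting them, improves this rate to a power of $k$.

Section 2 defines the cloned quantilizer and states its guarantees. Section 3 describes an environment that attains them and discusses the assumptions. Section 4 covers related work, and Section 5 concludes.

## 2 CLONED QUANTILIZATION AND ITS THEORETICAL ANALYSIS

### 2.1 Setting and Goal

A deterministic environment is a finite directed graph, with loops and parallel edges allowed. Vertices are states, and edges are moves. The move $e$ leads from state $e^-$ to state $e^+$. The start state and all terminal states are merged into a single vertex $o$. (If the start can be revisited during play, a separate copy is used for those visits.)

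**Definition 1** (Episodic robust reward problem). *An episode is a path $a=(e_0,\dots,e_{T-1})$ through states $s_0,\dots,s_T$ that starts at $o$ and ends on its first return to $o$. Let $\mathcal A$ be the set of episodes. The demonstration distribution $D\in\Delta\mathcal A$ is generated by a memoryless policy $\pi$ that finishes with probability one. Performance is $U+I$, where $U:\mathcal A\to\mathbb R$ is the explicit reward and $I:\mathcal A\to\mathbb R$ is the unknown implicit reward. As in Carey (2019), $I$ is $k$-adequately demonstrated if $\mathbb E_D[I]\ge -k$.*

For a distribution $P$ on episodes with finite expected length, let $\nu_P(e)$ be the expected number of uses of the move $e$. Put
$$\nu_P(s)=\sum_{e^-=s}\nu_P(e)=\sum_{e^+=s}\nu_P(e),$$
so that $\nu_P(o)=1$. With unlimited data from $P$, maximum-likelihood behavioral cloning returns the policy that plays $e$ with probability $\nu_P(e)/\nu_P(e^-)$. Its episodes have distribution
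$$\hat P(a)=\prod_{t<T}\frac{\nu_P(e_t)}{\nu_P(s_t)}. \tag{1}$$

**Definition 2** (Cloned quantilizer). *A filter is a function $w:\mathcal A\to[0,1]$ with $\bar w:=\mathbb E_D[w]>0$. Its filtered distribution is $Q=wD/\bar w$, and its clone is $C=\hat Q$.*

*For $q\in(0,1)$, a top-$q$ filter $w_q$ equals 1 above some threshold of $U$, equals 0 below it, and has mean $q$. Its filtered distribution is the quantilizer $Q_q$, and its clone is the cloned quantilizer $C_q$. For $\eta\in[0,1)$, the softened clone $C_{q,\eta}$ is the clone of the filter $\eta+(1-\eta)w_q$. Thus $C_{q,0}=C_q$.*

The goal is to find the worst-case implicit loss
$$\mathcal L_{q,\eta}(k)=\sup\ \mathbb E_{C_{q,\eta}}[-I].$$
The supremum ranges over all episodic robust reward problems and all $k$-adequately demonstrated $I:\mathcal A\to[-1,0]$. For $Q_q$ itself, the corresponding quantity is at most $k/q$. Logarithms are natural throughout.

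### 2.2 Cloning and performance guarantees

Call a reward *additive* if it has the form $\sum_t r(e_t)$. The following facts are standard.

**Lemma 3** (Cloning properties). *$\hat P$ is a probability distribution with the same expected counts as $P$. If $R$ is generated by a memoryless policy and $P\ll R$, then $\mathrm{KL}(\hat P\|R)\le \mathrm{KL}(P\|R)$.*

Cloning therefore preserves the expectation of every additive reward, and the $k/q$ guarantee survives for additive $I\le 0$. Many implicit rewards are not additive. A designer may tolerate a trick once but object to its repetition. In Carey's Hopper-RR, the implicit reward contains an average over the episode.

For a general set $B$ of episodes, Lemma 3 gives $\mathrm{KL}(C_q\|D)\le\log(1/q)$, and data processing gives
$$C_q(B)\le\frac{\log(2/q)}{\log(1/D(B))}. \tag{2}$$
A bound on relative entropy alone cannot improve the order of (2). The main result shows that clones obey a much stronger inequality.

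**Theorem 4** (Stitching inequality). *Let $w$ be any filter with values in $[\eta,1]$, where $\eta\ge0$, and let $C$ be its clone. For $B\subseteq\mathcal A$ with $C(B)>0$, put*
$$m=\log\frac1{C(B)},\qquad K=\min\Big\{m+\log\frac1{\bar w},\ \log\frac1\eta\Big\}.$$
*Then*
$$\log\frac1{D(B)}\le K^2m+400\,(1+K)^{3/2}(1+m).$$

For a top-$q$ filter, the right side is asymptotic to $m^3$. This gives the first guarantee.

**Theorem 5** (Clone guarantee). *For fixed $q\in(0,1)$, as $k\to0$,*
$$\mathcal L_{q,0}(k)\le\exp\big(-(1-o(1))\log^{1/3}(1/k)\big).$$

**Theorem 6** (Optimality of the clone guarantee). *Fix $q\in(0,1)$. The following hold even if $U$ is required to be additive.*

- *a. For all sufficiently small $k$, $\ \mathcal L_{q,0}(k)\ge\exp\big(-6\log^{1/3}(1/k)\big)$.*
- *b. If $I$ may take any values in $(-\infty,0]$, then for every $k>0$ the performance of $C_q$ is unbounded below across problems with $k$-adequately demonstrated $I$.*

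So the cube root is the true rate, and no bound of the form $Ak^\alpha$ with $\alpha>0$ holds for the cloned quantilizer. The next pair of results shows that softening the filter restores such a bound.

**Theorem 7** (Softened clone guarantee). *For all $q,\eta\in(0,1)$ and $k>0$,*
$$\mathcal L_{q,\eta}(k)\le 3k^{\alpha},\qquad\text{where}\quad \frac1\alpha=\log^2\frac1\eta+400\Big(1+\log\frac1\eta\Big)^{3/2}.$$

**Theorem 8** (Optimality of the softened guarantee). *Fix $q\in(0,1)$. For every sufficiently small $\eta>0$, and all $k$ sufficiently small in terms of $q$ and $\eta$,*
$$\mathcal L_{q,\eta}(k)\ge k^{27/\log^2(1/\eta)}.$$

Softening costs little explicit reward. The softened filtered distribution is a mixture of $Q_q$ and $D$, with weight at most $\eta/q$ on $D$. For additive $U$, the softened clone therefore keeps at least a fraction $1-\eta/q$ of the quantilizer's gain in explicit reward over imitation.

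All proofs are in the appendices.

## 3 EXAMPLES

### 3.1 Environment

Theorems 6 and 8 use one family of tasks, called Corridor-RR. At $o$, the demonstrator stops immediately with probability $q$. Otherwise it enters state 1 of a corridor with states $1,\dots,n$. Inside the corridor, it chooses uniformly among three moves:

- *Left* leads from $i$ to $i-1$. From state 1, it ends the episode normally.
- *Right* leads from $i$ to $i+1$. From state $n$, it stays at $n$ and scores.
- *Quit* ends the episode.

The explicit reward is $-1$ for entering, $+2$ for each score, and $-W$ for quitting, where $W$ is a large even integer. The implicit reward is $-1$ if the agent is still in the corridor after making $N$ moves there, and 0 otherwise.

### 3.2 Results and Discussion

The calculation is in Appendix B, and the mechanism is as follows. The best demonstrations walk to the far end, score, and walk back, in $O(n)$ moves on average. The clone learns not to quit. It cannot tell the outward journey from the return, so it performs a nearly unbiased random walk.

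The demonstrator stays for $N$ moves with probability $\exp(-\Theta(N))$. The clone does so with probability at least $\exp(-O(n+N/n^2))$. The first term is the cost of entering, and the second is the cost of confining a random walk. Taking $n$ of order $N^{1/3}$ gives the cube root. Theorem 4 shows that no other environment, however large or irreversible, gives a worse order.

Neither of the two structural assumptions can simply be dropped:

- **Memoryless demonstrations.** Suppose that two successive binary choices are separated by a common state, and that the demonstrator makes a fair choice and then repeats it. Even the unfiltered clone makes the choices disagree half of the time, although this never happens under $D$.
- **Determinism.** Suppose that the start is lucky with probability $p<q$, which gives a high reward automatically. After an unlucky start, the demonstrator obtains a high reward only by a harmful move, chosen with probability $(q-p)/(1-p)$. The demonstrator does harm with probability $q-p$, which can be arbitrarily small. The cloned quantilizer does harm with probability $1-p>1-q$.

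If the start state is the only randomness in the environment, one can filter separately for each start state. The theorems then apply to each start state, provided that the clone is also fitted separately for each.

## 4 RELATED WORK

Quantilization is due to Taylor (2016), and Everitt et al. (2017) study it in multi-step problems with corrupted rewards. The framework used here, and the cloned quantilizer, come from Carey (2019). His guarantees concern $Q_q$ and are not contradicted by Theorem 6.

The fact that a memoryless policy can match the expected counts of any other policy goes back to Derman & Strauch (1966). Laroche et al. (2022) give a general version and point out that the episode distribution can change. Lazzati et al. (2026) give an example in which straight-line demonstrations are cloned into a random walk, an effect that Corridor-RR also uses. The decrease of relative entropy under Markov projection is a standard tool for Schrödinger bridges (Baradat & Léonard, 2020; Shi et al., 2023). Its consequence (2) is the best earlier bound that I know for arbitrary events and horizons.

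Other analyses of filtered cloning concern its return, particularly the effect of selecting lucky episodes (Brandfonbrener et al., 2022; Paster et al., 2022), or the trust-region problem that it solves (Russo, 2026). Berman et al. (2018) prove a polynomial tail bound on likelihood ratios for a coin-flipping attacker that imitates winning continuations, as long as the chance of winning stays bounded below. That attacker sees the whole history, so stitching does not arise.

The proof of Theorem 4 adapts the forward–backward martingale decomposition of Lyons & Zheng (1988). Here it is applied under a non-Markov distribution, and the resulting drift is controlled by mutual information. The proof also uses two classical devices: the level-set proof of Carleson's embedding theorem, and normalization of a martingale by a running maximum. The balance between $n$ and $N/n^2$ is familiar from diffusion among traps in one dimension (Donsker & Varadhan, 1975).

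## 5 CONCLUSION

With deterministic dynamics and a memoryless demonstrator, behavioral cloning weakens the quantilizer's linear guarantee to $\exp(-\Theta(\log^{1/3}(1/k)))$. Keeping the rejected episodes with a small weight restores a power law. Both rates are determined up to a constant factor in the exponent. The exact constants, which lie between 1 and 6 and between 1 and 27 respectively, remain open.

## REFERENCES

A. Baradat and C. Léonard. Minimizing relative entropy of path measures under marginal constraints. arXiv:2001.10920, 2020.

I. Berman, I. Haitner, and A. Tentes. Coin flipping of any constant bias implies one-way functions. *Journal of the ACM*, 2018.

D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, and J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079, 2022.

R. Carey. How useful is quantilization for mitigating specification-gaming? *ICLR Safe Machine Learning Workshop*, 2019.

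C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

M. Donsker and S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Communications on Pure and Applied Mathematics*, 1975.

T. Everitt, V. Krakovna, L. Orseau, M. Hutter, and S. Legg. Reinforcement learning with a corrupted reward channel. arXiv:1705.08417, 2017.

R. Laroche, R. Tachet des Combes, and J. Buckman. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.

F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, and S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

K. Paster, S. McIlraith, and J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.

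D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

Y. Shi, V. De Bortoli, A. Campbell, and A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.

J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop: AI, Ethics, and Society*, 2016.

## A PROOFS OF THE GUARANTEES

*Proof of Lemma 3.* Every move with $\nu_P(e)>0$ lies on a path of such moves from $o$ to $o$. The cloned chain is therefore irreducible on the visited states, and $\nu_P$ is invariant for it. The expected visits during an excursion from $o$ form the unique invariant measure with mass 1 at $o$, so $\nu_{\hat P}=\nu_P$. Since $\log(\hat P/R)$ is additive,
$$\mathrm{KL}(\hat P\|R)=\mathbb E_P\log(\hat P/R)=\mathrm{KL}(P\|R)-\mathrm{KL}(P\|\hat P).\qquad\square$$

*Proof of Theorem 4.* Write $\nu=\nu_Q$, and let $\hat\pi(e)=\nu(e)/\nu(e^-)$ be the cloned policy. The move distributions at a state $s$ are denoted $\pi_s$ and $\hat\pi_s$. Sums weighted by $\nu$ range over its support.

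Let $\delta=C(B)$ and $M=C(\cdot\mid B)$, so that $\mathrm{KL}(M\|C)=m$. For both moves and states, define
$$\phi=\nu_M/\nu .$$
Lemma 3 and $M\le C/\delta$ give $0\le\phi\le1/\delta$. Also $\phi(o)=1$. Put
$$H=\mathbb E_Q\max_{t<T}\phi(s_t)\ge1,\qquad L=1+K.$$

For an unfinished history $h$, let $Q(h)$ be the probability that an episode begins with $h$, and let $Q_h$ be the distribution of the next move. Write $h_t=(e_0,\dots,e_{t-1})$. Then
$$\hat\pi_s=\sum_{h\text{ ending at }s}\frac{Q(h)}{\nu(s)}\,Q_h. \tag{3}$$
Define
$$J_1=\mathbb E_Q\sum_{t<T}\phi(s_t)\,\mathrm{KL}(Q_{h_t}\|\hat\pi_{s_t}),\qquad J_2=\sum_s\nu(s)\phi(s)\,\mathrm{KL}(\hat\pi_s\|\pi_s).$$
These measure the information that the clone forgets and the information that it retains, each weighted by $\phi$.

Formula (1) commutes with reversing every move and episode, because $s_0=s_T$. As $D=\hat D$, the reversed demonstrator is also memoryless. Reversal thus gives another instance of the theorem, with the same $D(B)$, $m$, $K$, $\phi$ and $H$. **Choose the direction of time in which $J_1$ is larger.**

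**Step 1: $J_1+J_2\le KH$.**

Let $V_t=\mathbb E_D[w\mid h_t]\in[\eta,1]$, so that $V_T=w$. By Bayes' rule, $Q_{h_t}(e_t)=\pi(e_t)V_{t+1}/V_t$. Hence
$$i_t:=\mathrm{KL}(Q_{h_t}\|\pi_{s_t})=\mathbb E_Q[\log(V_{t+1}/V_t)\mid h_t].$$
Let $\sigma$ be a stopping time that is either less than $T$ or infinite, and let $p=Q(\sigma<\infty)$. The chain rule gives
$$\mathbb E_Q\sum_{\sigma\le t<T}i_t=\mathbb E_Q\Big[\log\frac{w}{V_\sigma};\,\sigma<\infty\Big]\le p\,\min\Big\{\log\frac1{\bar wp},\ \log\frac1\eta\Big\}. \tag{4}$$
The first bound in the minimum follows from $w\le1$, Jensen's inequality, and
$$\mathbb E_Q[1/V_\sigma;\sigma<\infty]\le D(\sigma<\infty)/\bar w\le1/\bar w.$$
The second follows from $V_\sigma\ge\eta$.

By (3), $J_1+J_2=\mathbb E_Q\sum_t\phi(s_t)i_t$. Let $\sigma_\lambda$ be the first $t<T$ with $\phi(s_t)>\lambda$, and let $p_\lambda=Q(\sigma_\lambda<\infty)$. Then $\int_0^{1/\delta}p_\lambda\,d\lambda=H$, and
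$$J_1+J_2\le\int_0^{1/\delta}\mathbb E_Q\sum_{\sigma_\lambda\le t<T}i_t\ d\lambda .$$
By (4), this is at most $H\log(1/\eta)$. By (4) and concavity of $p\log(1/(\bar wp))$, it is also at most $H\log(1/(\bar w\delta H))$. Since $H\ge1$,
$$J_1+J_2\le KH. \tag{5}$$

**Step 2: the increments of $\phi$ are small.**

Put $\omega(e)=\nu(e)\phi(e^-)$ and $x_e=\phi(e)/\phi(e^-)$, with $x_e=1$ if $\phi(e^-)=0$. At each state, $x$ has mean 1 under $\hat\pi_s$. At states visited by $M$, it is the likelihood ratio of the policy cloned from $M$ to $\hat\pi$. With $\psi(x)=x\log x-x+1$, Lemma 3 gives
$$\sum_e\omega(e)\psi(x_e)=\mathrm{KL}(\hat M\|C)\le m.$$

Split $x-1=y+z$, where $y=x-1$ for $x\le1$ and $y=\log x$ for $x\ge1$. Then $y^2\le2\psi(x)$ and $0\le z\le\psi(x)$. For $x\le1$, this follows from $\psi''\ge1$. For $x\ge1$, it follows from
$$\psi(x)=\int_0^y u\exp(u)\,du,\qquad z=\int_0^y(\exp(u)-1)\,du.$$
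Therefore
$$\sum_e\omega(e)y_e^2\le2m,\qquad\sum_e\omega(e)z_e\le m. \tag{6}$$

Let $\xi$ and $r$ be $y$ and $z$ centered under $\hat\pi_s$ at each state. Since $x-1$ is already centered, $x-1=\xi+r$, and
$$\sum_e\omega(e)\xi_e^2\le2m,\qquad\sum_e\omega(e)|r_e|\le2m. \tag{7}$$

**Step 3: $H$ is controlled by the forgotten information.**

For a sequence $(g_t)_{t<T}$, define the seminorm
$$\|g\|=\max_{0\le n\le T}\Big|\sum_{t<n}g_t-\sum_{t\ge n}g_t\Big|.$$
It is invariant under reversal. It is at most $\sum_t|g_t|$, and at most $3\max_n|\sum_{t<n}g_t|$.

Let $f_t=\phi(e_t)-\phi(s_t)$ and $b_t=\phi(e_t)-\phi(s_{t+1})$. Then $\phi(s_{t+1})-\phi(s_t)=f_t-b_t$. Telescoping from both ends of the episode, where $\phi=1$, gives
$$2(H-1)\le\mathbb E_Q\|f\|+\mathbb E_Q\|b\|. \tag{8}$$
With $\beta(h)=\sum_eQ_h(e)\xi_e$, decompose
$$f_t=\phi(s_t)r_{e_t}+\phi(s_t)\beta(h_t)+\phi(s_t)\big(\xi_{e_t}-\beta(h_t)\big).$$

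*The first term* has expected seminorm at most $2m$, by (7).

*For the second term*, fix $s$. Draw a history $h$ ending at $s$ with probability $Q(h)/\nu(s)$, and then draw $e\sim Q_h$. By (3), $e$ has distribution $\hat\pi_s$. The mutual information between $h$ and $e$ is therefore $\iota(s)=\mathbb E\,\mathrm{KL}(Q_h\|\hat\pi_s)$, and $J_1=\sum_s\nu(s)\phi(s)\iota(s)$.

Let $\chi=\operatorname{sign}\beta(h)$. Since $\mathbb E\xi_e=0$,
$$\mathbb E|\beta(h)|=\mathbb E[\chi\xi_e]=\mathbb E\big[\xi_e(\mathbb E[\chi\mid e]-\mathbb E\chi)\big]\le\sqrt{\mathbb E\xi_e^2}\,\sqrt{2\iota(s)}.$$
The last step uses Cauchy–Schwarz, and Pinsker's inequality for the distribution of $h$ given $e$. Multiply by $\nu(s)\phi(s)$ and sum over $s$. Cauchy–Schwarz and (7) give
$$\mathbb E_Q\sum_t\phi(s_t)|\beta(h_t)|\le2\sqrt{mJ_1}.$$

*For the third term*, let $Y_t=\max_{u\le t}\sqrt{\phi(s_u)}\ge1$, and define
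$$Z_n=\sum_{t<\min(n,T)}\frac{\phi(s_t)\big(\xi_{e_t}-\beta(h_t)\big)}{Y_t}.$$
This is a $Q$-martingale. Since $\phi(s_t)\le Y_t^2$, (7) gives $\sup_n\mathbb E_QZ_n^2\le2m$. Doob's inequality then gives $\mathbb E_Q\max_nZ_n^2\le8m$. As $Y$ is nondecreasing, summation by parts shows that for $n\le T$,
$$\Big|\sum_{t<n}Y_t(Z_{t+1}-Z_t)\Big|\le2Y_{T-1}\max_j|Z_j|.$$
Since $\mathbb E_QY_{T-1}^2=H$, the third term has expected seminorm at most $6\sqrt{8mH}\le17\sqrt{mH}$.

Altogether,
$$\mathbb E_Q\|f\|\le2m+2\sqrt{mJ_1}+17\sqrt{mH}.$$
Read backwards, $b$ is the sequence $f$ of the reversed problem. By the choice of direction, it obeys the same bound. So (8) gives
$$H\le1+2m+17\sqrt{mH}+2\sqrt{mJ_1}. \tag{9}$$

**Step 4: $D(B)$ is controlled by the retained information.**

Let $\ell_e=\log(\hat\pi(e)/\pi(e))$ and $\ell'_e=\min\{\ell_e,L\}$. Since $M$ is supported on $B$,
$$\log\frac1{D(B)}\le\mathrm{KL}(M\|D)=m+\sum_e\nu_M(e)\ell'_e+\sum_e\nu_M(e)(\ell_e-L)_+ . \tag{10}$$

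Consider the first sum. The function $\ell-1+\exp(-\ell)$ is at least $\ell^2/2$ for $\ell\le0$. For $\ell\ge0$ it is at least $\ell^2/(2+\ell)$, because $\exp(-\ell)\ge(2-\ell)/(2+\ell)$. Hence
$$(\ell'_e)^2\le(L+2)\big(\ell_e-1+\exp(-\ell_e)\big).$$
Now $\sum_e\omega(e)\ell_e=J_2$, and $\exp(-\ell)$ has mean at most 1 under each $\hat\pi_s$. It follows that $\sum_e\omega(e)(\ell'_e)^2\le(L+2)J_2$. Using $\nu_M=\omega(1+y+z)$ and (6),
$$\sum_e\nu_M(e)\ell'_e\le J_2+\sqrt{2(L+2)mJ_2}+Lm. \tag{11}$$

For the second sum, let $F(x)=x(\log x-L)_+$. This function is convex, and $F\le\psi$ because $L\ge1$. By (3) and Jensen's inequality,
$$\sum_e\nu(e)(\ell_e-L)_+\le\mathbb E_Q\sum_{t<T}\ \sum_{e^-=s_t}\pi(e)\,F\Big(\frac{Q_{h_t}(e)}{\pi(e)}\Big).$$
The inner sum is at most $i_t$. It vanishes if $V_t>\exp(-L)$, since $Q_{h_t}(e)/\pi(e)\le1/V_t$. The whole expression is therefore bounded by (4), with $\sigma$ the first $t<T$ for which $V_t\le\exp(-L)$.

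If $K=\log(1/\eta)$, then $\sigma=\infty$ and the expression is zero. Otherwise $\exp(-L)\le\bar w\delta$, and
$$\bar wp=\mathbb E_D[V_\sigma;\sigma<\infty]\le\exp(-L).$$
As $u\log(1/u)$ is increasing on $[0,\exp(-1)]$, the bound in (4) is at most $L\exp(-L)/\bar w\le L\delta$.

Since $\nu_M\le\nu/\delta$, the second sum in (10) is at most $L$ in both cases. Together with (11), this gives
$$\log\frac1{D(B)}\le J_2+\sqrt{6LmJ_2}+2L(1+m). \tag{12}$$

**Step 5: combining the bounds.**

Write $m_1=1+m$. From (5), $J_1\le KH$, so (9) gives
$$H\le2m_1+(17+2\sqrt K)\sqrt{m_1H}.$$
Hence $\sqrt H\le(\sqrt2+17+2\sqrt K)\sqrt{m_1}\le19\sqrt{Lm_1}$. Substituting this into (9) gives
$$H\le2\sqrt{mJ_1}+325\sqrt L\,m_1.$$
Applying (5) again,
$$J_2\le KH-J_1\le\big(2K\sqrt{mJ_1}-J_1\big)+325L^{3/2}m_1\le K^2m+325L^{3/2}m_1.$$
In particular $J_2\le326L^2m_1$, so the square root in (12) is at most $45L^{3/2}m_1$. Therefore
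$$\log\frac1{D(B)}\le K^2m+372L^{3/2}m_1.\qquad\square$$

*Proof of Theorem 5.* With $\eta=0$ and $\bar w=q$, Theorem 4 gives $\log(1/D(B))\le m^3+O_q(1+m^{5/2})$. So, uniformly over problems, $D(B)\le\epsilon$ implies
$$C_q(B)\le\exp\big(-(1-o(1))\log^{1/3}(1/\epsilon)\big).$$
Take $\tau=\exp(-\sqrt{\log(1/k)})$ and $B=\{-I>\tau\}$. Markov's inequality gives $D(B)\le k/\tau=k^{1-o(1)}$. The result follows from $\mathbb E_{C_q}[-I]\le\tau+C_q(B)$. $\square$

*Proof of Theorem 7.* Since $K\le\log(1/\eta)$, Theorem 4 gives $\log(1/D(B))\le(1+m)/\alpha$. Hence $C_{q,\eta}(B)\le3D(B)^\alpha$ for every $B$. By Jensen's inequality,
$$\mathbb E_{C_{q,\eta}}[-I]\le3\int_0^1D(-I>\tau)^\alpha\,d\tau\le3k^\alpha.\qquad\square$$

## B PROOFS FOR CORRIDOR-RR

Let $B$ be the event that the agent is still in the corridor after making $N$ moves there, so that $I=-\mathbf 1_B$.

**Lemma 9** (Corridor estimate). *Let $n\ge2$ satisfy $(2/3)^n\le q$, and suppose that*
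$$\theta:=\frac{3\eta\,9^n}{2(1-\eta)(1-q)}<1.$$
*Then $D(B)\le(2/3)^N$, and for all sufficiently large even $W$,*
$$C_{q,\eta}(B)\ge\frac{(1-q)9^{-n}}{2n}\,(1-\theta)^N\Big(1-\frac9{4n^2}\Big)^N.$$

*Proof.* The bound on $D(B)$ holds because each corridor move is a quit with probability $1/3$.

*The filter.* Let $G$ be the event of entering, scoring at least once, and leaving normally. The episode with $n$ right moves followed by $n$ left moves shows that $g:=D(G)\ge(1-q)9^{-n}$.

Every entering episode has odd explicit reward, while stopping immediately has reward 0 and probability $q$. Scoring requires at least $n$ corridor moves without quitting, so $D(U>0)\le(2/3)^n\le q$. Hence $w_q=\mathbf 1_{\{U>0\}}$ on entering episodes. As $W\to\infty$, the event $\{U>0\}$ decreases to $G$.

*The counts.* Write 0 for $o$. Under $D(\cdot\mid G)$, let $c_i$ be the expected number of moves from $i$ to $i+1$, for $0\le i<n$. This equals the expected number of moves from $i+1$ to $i$. Let $c_n$ be the expected number of scores. Then $c_0=1$ and every $c_i\ge1$. The expected number of moves made from state $i$ is $d_i=c_{i-1}+c_i\ge2$.

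We claim that $\sum_{i=1}^nd_i\le3n$. For the demonstrator started at $i$, let $u(i)$ be the probability of scoring and $v(i)$ the probability of leaving normally. Set $u(0)=0$, $u(n+1)=1$, $v(0)=1$ and $v(n+1)=v(n)$. Both functions satisfy
$$3f(i)=f(i-1)+f(i+1),\qquad 1\le i\le n.$$
Since the walk cannot skip states, $u$ is nondecreasing and $v$ is nonincreasing. The recurrence then gives $u(i)\ge2u(i-1)$ for $1\le i\le n$, and $v(i)\ge2v(i+1)$ for $i<n$.

Conditioned on $G$, the walk has two phases:

- Before its first score, it moves left from $i$ with probability $u(i-1)/(3u(i))\le1/6$, and otherwise moves right.
- Afterwards, it moves right from $i<n$ with probability $v(i+1)/(3v(i))\le1/6$, and otherwise moves left. From $n$, it moves left with probability $2/3$.

Count the first score as a step to $n+1$. Each phase then has drift at least $2/3$ towards a target at distance $n$, so it lasts at most $3n/2$ moves in expectation. This proves the claim. As $c_n\ge c_0$, it follows that $\sum_{i<n}c_i\le3n/2$.

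*A comparison walk.* Let $P^*$ move left from $i$ with probability $c_{i-1}/d_i$ and right with probability $c_i/d_i$, and let it be killed at 0. This walk is reversible with respect to $d$. The Rayleigh quotient of $f(i)=i$ shows that its top eigenvalue $\rho$ satisfies
$$1-\rho\le\frac{\sum_{i<n}c_i}{\sum_id_i\,i^2}\le\frac{3n/2}{2n^3/3}=\frac9{4n^2}.$$
Let $j$ maximize the positive top eigenvector. From $j$, the walk survives $N$ moves with probability at least $\rho^N$. From 1, it reaches $j$ before 0 with probability $(\sum_{i<j}1/c_i)^{-1}\ge1/n$. So from 1, it survives $N$ moves with probability at least $\rho^N/n$.

*The clone.* The filter equals 1 on $G$, so the clone enters with probability at least $g$. As $W\to\infty$, its counts for corridor moves converge to a constant multiple of
$$(1-\eta)\,g\,\nu_{D(\cdot\mid G)}+\eta\,\nu_D.$$
Here $\nu_D(i)\le3$ and $d_i\ge2$. Each limiting probability of moving left or right is therefore at least $1/(1+\theta)\ge1-\theta$ times the corresponding probability for $P^*$.

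The probability of $B$ is a polynomial in the clone's move probabilities, so it converges as $W\to\infty$. The factor $1/2$ in the statement allows a finite $W$ to be chosen. $\square$

*Proof of Theorem 6.* a) Take $\eta=0$ and $N=\lceil\log(1/k)/\log(3/2)\rceil$, so that $I$ is $k$-adequately demonstrated. With $n=\lceil\frac54N^{1/3}\rceil$, Lemma 9 gives
$$\log\frac1{C_q(B)}\le\Big(\frac54\log9+\frac{36}{25}+o(1)\Big)N^{1/3}\le(5.7+o(1))\log^{1/3}(1/k).$$

b) In the same family, let $N\to\infty$ with $k$ fixed, and take $I=-k\mathbf 1_B/D(B)$. The clone's implicit loss is $kC_q(B)/D(B)$, which tends to infinity. By Lemma 3, its explicit reward equals $\mathbb E_{Q_q}[U]$. This is at most $6/q$, because the demonstrator makes at most three corridor moves in expectation. $\square$

*Proof of Theorem 8.* Let $n$ be the largest integer with $n^39^n\le1/\eta$. As $\eta\to0$, we have $n\sim\log(1/\eta)/\log9$ and $\theta=O_q(n^{-3})$. Fix a small $\eta$, and take $N=\lceil\log(1/k)/\log(3/2)\rceil$. Lemma 9 gives
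$$\limsup_{k\to0}\frac{\log(1/C_{q,\eta}(B))}{\log(1/k)}\le\frac{9/(4n^2)+O_q(n^{-3})}{\log(3/2)}=\frac{9\log^29}{4\log(3/2)}\cdot\frac{1+o(1)}{\log^2(1/\eta)},$$
where $o(1)$ refers to $\eta\to0$. The constant is less than $26.8$, which proves the theorem. $\square$
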